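\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\kR}{\mathfrak R}
\newcommand{\E}{\mathbb E}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bth}{\bm\theta}
\newcommand{\bal}{\bm\alpha}
\newcommand{\bb}{\bm b}
\newcommand{\bp}{\bm p}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}

\begin{document}

\title{Choosing versus Rating in Multi-Objective Bandits Optimization}
\author{Claude}
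\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-objective bandits, the trade-off between objectives is often left to a user who can pick her favourite among displayed options but cannot put a number on them. Does the learner lose anything by this? We show that the answer is decided by the dimension $k$ of the Pareto front of the objective space. For every polytope with $k\ge1$, the minimax regret over monotone Lipschitz preference functions is of order $\sqrt{NT}+N^{1/3}T^{2/3}Q^{-2/(3k)}$, with no logarithmic gap. Here $N$ is the number of actions, $T$ is the horizon, and the number of questions $Q$ ranges from about $N\ln^2(T/N)$ to $T$. With one question per episode, choices therefore match the $\sqrt{NT}$ rate of numerical ratings if and only if $k\le4$. We also determine the optimal trade-off between instance-wise and worst-case regret. Logarithmic regret on every instance is compatible with $\sqrt T$ worst-case regret if and only if $k\le2$; otherwise the best compatible rate is $T^{1-1/k}/\sqrt{\ln T}$. Both results are proved, with matching bounds, for every degree of smoothness up to Lipschitz gradients.
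\end{abstract}

\section{Introduction}
\label{sec:intro}

Few decisions are judged by a single number. A physician comparing therapies weighs the chances of several different outcomes, and a platform allocating attention weighs the shares received by several groups. If a preference function turning such a vector into a number were available, learning the best action from noisy trials would be close to an ordinary bandit problem. Durand and Gagn\'e~\cite{Durand2017} proposed to do without access to this function. On each episode their learner displays one vector per action, and a user points at the one she likes best. They analyzed Thompson sampling for three families of preference functions on the unit cube, and argued that the user need not supply numerical evaluations. This leaves a basic question open: what does it cost to receive choices instead of ratings, and how many choices are needed?

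A choice reveals that an action lost, but not by how much. An action that lost by a wide margin should be abandoned, whereas one that lost narrowly may be the best one, badly estimated. The learner can resolve this doubt in two ways. It can play the action again, which costs regret. It can also ask the user about other plausible values of the action's mean, which costs questions. Monotonicity lets it skip dominated values, so the relevant quantity is the number of directions in which objectives can be traded against each other. We call it the \emph{Pareto dimension} $k$ of the objective space. We show that $m$ plays per action and $Q$ questions give a resolution of order $m^{-1/2}Q^{-1/k}$, and that this exchange rate determines the optimal regret.

More specifically, we obtain the minimax regret up to constant factors for every polytopal objective space with $k\ge1$ (Theorem~\ref{thm:minimax}), and the optimal trade-off between instance-wise and worst-case regret (Theorem~\ref{thm:tradeoff}). For Lipschitz preferences and one question per episode, there are three regimes. If $k\le2$, choices are as good as ratings: one algorithm has logarithmic regret on every instance and $\sqrt T$ regret in the worst case. If $k\in\{3,4\}$, either guarantee can be had, but not both. If $k\ge5$, no algorithm has $\sqrt T$ regret. The cube with monotone preferences has $k=0$, so none of this is visible there.

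\section{Multi-Objective Bandits}
\label{sec:setting}

There are $N\ge2$ actions. Action $a$ has an unknown expected outcome $\bmu_a$ in a known polytope $\cX\subseteq[0,1]^d$, the \emph{objective space}.\footnote{Vectors are boldfaced. Inequalities between vectors, the minimum $\bx\wedge\by$, and the addition of a scalar to a vector are coordinatewise. We write $\|\cdot\|$ for the maximum norm, $B(\bx,r)$ for its closed balls, and $u_+=\max\{u,0\}$.} This is the set of vectors that make sense to the user, and she can only be asked about its elements. She cannot, for instance, be asked to judge probabilities that add up to more than one. The agent knows the horizon $T\ge N$ and a budget of $Q$ questions, $1\le Q\le T$. A question is a \emph{slate} of at most $N$ options. Alg.~\ref{alg:setting} describes the game. The case $Q=T$ allows one slate per episode, as in~\cite{Durand2017}.

\begin{algorithm}[ht]
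On each episode $t=1,\dots,T$:
\begin{enumerate}
\item The agent may show a slate of at most $N$ options from $\cX$, provided it has shown fewer than $Q$ slates so far. The user indicates which of them maximize $f$.
\item The agent plays an action $a(t)$ and observes $\bmu_{a(t)}+\bm\xi(t)$.
\end{enumerate}
\caption{Multi-objective bandits with a user who chooses}
\label{alg:setting}
\end{algorithm}

The successive noise vectors of each action are i.i.d.\ and centered. Their coordinates are $1$-sub-Gaussian and may be correlated. An \emph{instance} consists of the means, the noise distributions, and the unknown preference function $f$. Let $\star$ be an action maximizing $f(\bmu_a)$ and let $\Delta_a=f(\bmu_\star)-f(\bmu_a)$. The regret of a possibly randomized agent is
\[
\kR(T)=\E\sum_{t=1}^T\Delta_{a(t)}.
\]

\paragraph{Preference functions}
Let $\cF_1$ be the class of nondecreasing functions $f:[0,1]^d\to[0,1]$ with $|f(\bx)-f(\by)|\le\|\bx-\by\|$. It contains the linear and Chebyshev scalarizations and is closed under maxima, minima and averages. For $1<\beta\le2$, let $\cF_\beta$ consist of the differentiable $f\in\cF_1$ with
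\[
\|\nabla f(\bx)-\nabla f(\by)\|_1\le\|\bx-\by\|^{\beta-1}.
\]
Only the values of $f$ on $\cX$ affect the game. The \emph{worst-case regret} of an agent is the supremum of $\kR(T)$ over instances with $f\in\cF_\beta$. Its infimum over agents is the minimax regret $\kR^*_\beta(N,T,Q)$. Throughout, $c$ and $C$ are positive constants that depend only on $\cX$ and may change from line to line. Numbered constants are fixed, and $\asymp$ denotes equality up to such constants.

\paragraph{Pareto-optimality}
An option $\bp\in\cX$ is Pareto-optimal if no other $\bx\in\cX$ satisfies $\bx\ge\bp$. These options form the Pareto front of $\cX$. A \emph{Pareto face} is a face of the form $\argmax_{\bx\in\cX}\bal^\top\bx$ with all weights $\alpha_i>0$. The front is the union of the finitely many Pareto faces (Fact~\ref{fac:faces}).

\paragraph{Related Works}
Multi-objective bandits go back to Drugan and Now\'e~\cite{Drugan2013}. The closest setting to ours is that of~\cite{Durand2017}, which gives upper bounds on the cube and no lower bound. Roijers et al.\ combine Thompson sampling with comparison queries for linear utilities~\cite{Roijers2017} and Gaussian process utilities~\cite{Roijers2020}. Related models appear in Bayesian optimization~\cite{Astudillo2020} and in planning with a linear utility~\cite{Shao2023}. Recent regret bounds concern a given monotone Lipschitz scalarization~\cite{Shi2026}, or an unknown linear one for which numerical feedback is observed~\cite{Cao2025,Cao2026}. In utility-based dueling bandits~\cite{Ailon2014}, winning probabilities encode utility differences through a link function, whereas our user reveals nothing but an order. To our knowledge, no minimax rate was known for an unknown nonlinear preference function accessed through choices on a general objective space.

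We borrow several ideas. Our confidence radii are those of MOSS~\cite{Audibert2009}, and our covers are a local form of approximate Pareto sets~\cite{Papadimitriou2000}. Hiding a narrow bump is the usual route to lower bounds for Lipschitz bandits~\cite{Kleinberg2004}. Hadiji and Stoltz~\cite{Hadiji2023} proved that $\ln T$ and $\sqrt T$ regret are incompatible when the range of scalar rewards is unknown, and attained their trade-off by forced exploration. Theorem~\ref{thm:tradeoff} is a statement of the same type with a different cause: here all ranges are known, and the obstruction appears only above a critical dimension.

\section{Pareto Dimension}
\label{sec:dimension}

\begin{definition}
The Pareto dimension $k$ of $\cX$ is the largest dimension of a Pareto face of $\cX$.
\end{definition}

\begin{example}[Cube]
If $\cX=[0,1]^d$, the front is a single point and $k=0$.
\end{example}

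\begin{example}[Shared budget]
\label{ex:budget}
Suppose that the objectives are shares of a resource, or the probabilities of $d$ mutually exclusive kinds of success. Then $\cX=\{\bx\ge0:\sum_ix_i\le1\}$ and $k=d-1$.
\end{example}

\begin{example}[No monotonicity]
\label{ex:free}
Suppose that outcomes have $k$ attributes for which more is not always better. The preference $g:[0,1]^k\to[0,1]$ has the regularity required in $\cF_\beta$ but need not be monotone, and any point of $[0,1]^k$ may be shown. Take $\cX=\{(\bx,1-\bx):\bx\in[0,1]^k\}$, which has Pareto dimension $k$. The function
\[
f(\bx,\by)=\frac{g(\bx)+\sum_i(x_i+y_i)}{2k+1}
\]
is in $\cF_\beta$ and equals $(g(\bx)+k)/(2k+1)$ on $\cX$. Conversely, every $f\in\cF_\beta$ gives such a function $g(\bx)=f(\bx,1-\bx)$. Observations are converted by $\bz\mapsto(\bz,1-\bz)$ in one direction and by dropping the last $k$ coordinates in the other. Our theorems therefore also hold for non-monotone preferences on a $k$-dimensional cube.
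\end{example}

From now on we assume $k\ge1$. When the Pareto dimension is $0$, all our upper bounds hold with $k=1$, by the same proofs.

An optimistic agent would like to represent each action by the best point of a confidence region. Not knowing $f$, it can only show finitely many points and keep the one the user prefers. The next definition measures how well a finite set stands in for a point.

\begin{definition}
A finite set $Y\subseteq\cX$ covers $\bz\in\cX$ at precision $\delta$ if there are points $\bw_1,\dots,\bw_\ell\in[0,1]^d$, pairwise within distance $\delta$, such that each $\bw_j$ satisfies $\bw_j\le\by$ for some $\by\in Y$, and some convex combination $\bw$ of the $\bw_j$ satisfies $\bw\ge\bz$.
\end{definition}

In that case
\begin{equation}
\label{eq:cover}
\text{some }\by\in Y\text{ satisfies }\by\ge\bz-\delta,
\qquad\text{and}\qquad
\max_{\by\in Y}f(\by)\ge f(\bz)-\delta^\beta\quad\text{for all }f\in\cF_\beta.
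\end{equation}
Indeed, $\|\bw_j-\bw\|\le\delta$ gives the first claim, and hence the second for $\beta=1$. For $\beta>1$, we have $f(\bw_j)\ge f(\bw)+\nabla f(\bw)^\top(\bw_j-\bw)-\delta^\beta$. Averaging with the weights of the convex combination cancels the linear terms, and monotonicity concludes.

The following lemma, proved in Appendix~\ref{app:list}, arranges candidate options in a list whose prefixes are finer and finer covers. The rate depends on $k$ rather than $d$, and the precision is best near the center.

\begin{lemma}
\label{lem:list}
There are constants $C_1,C_2\ge1$ with the following property. Let $\bx\in\cX$, $r>0$, $R\ge0$, and let $\lambda\ge C_1\ln(e+R/r)$ be an integer. There is a sequence $\by_1=\bx,\by_2,\dots$ in $\cX\cap B(\bx,C_2R)$ such that, for every $\bz\in\cX\cap B(\bx,R)$ and every integer $s\ge1$, the first $\lambda+s$ terms cover $\bz$ at precision
\[
C_2\,r\Big(1+\frac{\|\bz-\bx\|}{r}\Big)^2s^{-1/k}.
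\]
\end{lemma}

\section{Champion Search}
\label{sec:algorithm}

Our algorithm has one parameter, an integer $m\ge1$. The numbers $m,2m,4m,\dots$ are called \emph{levels}, and an action is at level $n$ while its number of recorded observations lies in $[n,2n)$. Let $\bx_{a,n}$ be a point of $\cX$ closest to the average of the first $n$ recorded observations of action $a$. Set
\[
L=\ln\frac{eT}{N},\qquad
\lambda=\lceil2C_1L\rceil,\qquad
R_n=\sqrt{\frac8n\Big(\ln\frac{T}{Nn}\Big)_+},\qquad
q_n=\Big\lceil\frac{Q}{52}\Big(\frac mn\Big)^{k/4}\Big\rceil.
\]
Since $\ln(e+\sqrt nR_n)\le2L$, Lemma~\ref{lem:list} applies with $\bx=\bx_{a,n}$, $r=n^{-1/2}$ and $R=R_n$. When action $a$ enters level $n$, its \emph{list} is replaced by the first $\lambda+q_n$ terms of the resulting sequence. The first entry is marked as examined and becomes the \emph{champion} $\bth_a$ of the action. Alg.~\ref{alg:champion} keeps the best examined entry of each list as its champion, and plays the action with the best champion.

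\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE in rounds $1,\dots,Nm$, play each action $m$ times; then all actions enter level $m$
\FOR{round $t=Nm+1,\dots,T$}
\STATE let $b=1+(t\bmod N)$
\IF{the list of $b$ has unexamined entries}
\STATE \emph{search:} show $\bth_b$ with the next $N-1$ of them (or all that remain), mark them as examined, and let $\bth_b$ be an option preferred by the user
\ENDIF
\IF{there has been a search or an entry into a level since the last selection}
\STATE \emph{selection:} show $\bth_1,\dots,\bth_N$; the leader is an action whose champion is preferred
\ENDIF
\STATE play the leader; if it now has twice as many observations as its level, it enters the next level
\ENDFOR
\end{algorithmic}
\caption{Champion search}
\label{alg:champion}
\end{algorithm}

A round may use two slates, so round $t$ is carried out over episodes $2t-1$ and $2t$. The first of these holds the search slate. It repeats the action of the previous round (any action if $t=1$) and does not record the observation. The second holds the selection slate and the play of the round. The run stops after $T$ episodes.

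We now state two upper bounds for this algorithm and a lower bound for all agents. The theorems follow by choosing $m$. We call the budget \emph{admissible} if
\[
\min\{T,\,C_0NL^2\}\le Q\le T,
\]
where $C_0\ge1$ is fixed in Section~\ref{sec:count}. In particular, $Q=T$ is always admissible.

\begin{proposition}
\label{prop:upper}
If $Q$ is admissible, Alg.~\ref{alg:champion} shows at most $Q$ slates. For every $\beta\in[1,2]$ and every instance with $f\in\cF_\beta$,
\[
\kR(T)\le C\Big[\sqrt{NT}+Nm+T\big(m^{-1/2}Q^{-1/k}\big)^\beta\Big].
\]
\end{proposition}

The second bound requires no continuity, so it also applies to $\epsilon$-constraint preferences. Following~\cite{Durand2017}, call $\rho\in(0,1]$ a \emph{preference radius} of an instance if $f(\by)>f(\by')$ for all $\by,\by'\in[0,1]^d$ such that $\by\in B(\bmu_\star,\rho)$ and $\by'\in B(\bmu_a,\rho)$ for some $a$ with $\Delta_a>0$. If $f\in\cF_1$, one third of the smallest positive gap is a preference radius.

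\begin{proposition}
\label{prop:radius}
Let $Q$ be admissible and let $f:[0,1]^d\to[0,1]$ be measurable and nondecreasing. On an instance with preference radius $\rho$, the expected number of suboptimal plays of Alg.~\ref{alg:champion}, and hence its regret, is at most
\[
C\Big[Nm+\frac{NL}{\rho^2}+\frac TQ\big(\rho\sqrt m\big)^{-k}\Big].
\]
\end{proposition}

\begin{proposition}
\label{prop:lower}
There is an instance $\nu_0$ with a linear preference function, depending only on $\cX$ and $N$, such that the following holds for all $T$, $Q$, $\beta\in[1,2]$ and real $m>0$. Every agent whose regret on $\nu_0$ is at most $Nm$ has worst-case regret over $\cF_\beta$ at least
\[
c\,T\Big(\min\{m^{-1/2},N^{-1/k}\}\,Q^{-1/k}\Big)^\beta.
\]
\end{proposition}

\begin{theorem}
\label{thm:minimax}
Let $\cX$ be a polytope of Pareto dimension $k\ge1$. For all $\beta\in[1,2]$, all $T\ge N\ge2$ and all admissible $Q$,
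\[
\kR^*_\beta(N,T,Q)\asymp\sqrt{NT}+N^{\frac{\beta}{2+\beta}}\big(TQ^{-\beta/k}\big)^{\frac{2}{2+\beta}}.
\]
In particular, for Lipschitz preferences and one slate per episode,
\[
\kR^*_1(N,T,T)\asymp\sqrt{NT}+N^{1/3}\,T^{\frac{2(k-1)}{3k}}.
\]
\end{theorem}

Within the admissible range, the rate $\sqrt{NT}$ is thus attainable exactly when $Q$ is at least of order $(T/N)^{k(2-\beta)/(4\beta)}$. For Lipschitz preferences this is $(T/N)^{k/4}$. One slate per episode suffices for all $N$ and $T$ if and only if $k(2-\beta)\le4\beta$.

For the next result we fix $N$, take $Q=T$, and consider a sequence of agents, one for each horizon. We call the sequence \emph{$g$-consistent} if $\kR(T)=O(g(T))$ on every fixed instance with $f\in\cF_\beta$. The implied constant may depend arbitrarily on the instance.

\begin{theorem}
\label{thm:tradeoff}
Let $\cX$ be a polytope of Pareto dimension $k\ge1$, let $\beta\in[1,2]$ and $g(T)\ge\ln T$, and put
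\[
\Phi(T)=\sqrt T+T^{\frac{2(k-\beta)}{k(2+\beta)}}+T^{1-\beta/k}g(T)^{-\beta/2}.
\]
Every $g$-consistent sequence of agents has worst-case regret $\Omega(\Phi(T))$. With a suitable $m$, Alg.~\ref{alg:champion} is $g$-consistent and has worst-case regret $O(\Phi(T))$. In particular, $O(\ln T)$ regret on every instance is compatible with $O(\sqrt T)$ worst-case regret if and only if $k\le2\beta$.
\end{theorem}

\begin{remark}
\label{rem:ratings}
If the user reports the value $f(\bx)$ of a displayed option, one algorithm has $O(\sqrt{NT})$ worst-case regret and $O(\ln T)$ regret on every instance, whatever $k$ is (see the end of Section~\ref{sec:radius}). The additional terms in both theorems are therefore the price of choosing instead of rating.
\end{remark}

Tab.~\ref{tab:rates} summarizes the Lipschitz case. Smoothness moves the thresholds. With Lipschitz gradients ($\beta=2$), the rate $\sqrt{NT}$ is attainable in every dimension, but it remains incompatible with logarithmic regret once $k\ge5$.

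\begin{table}[ht]
\centering
\caption{Optimal worst-case regret over $\cF_1$, for fixed $N$ and one slate per episode.}
\begin{tabular}{lccc}
\hline
 & $k\in\{1,2\}$ & $k\in\{3,4\}$ & $k\ge5$\\
\hline
Ratings, with or without logarithmic regret & $\sqrt T$ & $\sqrt T$ & $\sqrt T$\\
Choices & $\sqrt T$ & $\sqrt T$ & $T^{2(k-1)/(3k)}$\\
Choices, with logarithmic regret & $\sqrt T$ & $T^{1-1/k}/\sqrt{\ln T}$ & $T^{1-1/k}/\sqrt{\ln T}$\\
\hline
\end{tabular}
\label{tab:rates}
\end{table}

\section{Theoretical Analysis}
\label{sec:analysis}

We prove the three propositions and then derive the theorems. The standard facts that we use are stated in Appendix~\ref{app:tools}.

For the upper bounds, we let Alg.~\ref{alg:champion} run for all of its $T$ rounds, and $a(t)$ denotes the action of round $t$. The action of each round is repeated at most once. The regret over $T$ episodes is therefore at most one plus twice the regret over $T$ rounds, and the same holds for the number of suboptimal plays. We assume $Nm<T$, since otherwise no slate is shown and both bounds are trivial. Sums over $n$ range over the levels.

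Drawing all observations in advance, we can define
\[
D_{a,n}=\|\bx_{a,n}-\bmu_a\|,\qquad W_n=1+\sqrt n\,D_{\star,n}
\]
for every level, whether or not it is reached. Fact~\ref{fac:concentration} and $(R_n+u)^2\ge R_n^2+u^2$ give
\begin{equation}
\label{eq:tail}
\Pr[D_{a,n}>R_n+u]\le2d\min\Big\{1,\frac{Nn}T\Big\}e^{-nu^2/8}\qquad(u\ge0).
\end{equation}

\subsection{Proof of Prop.~\ref{prop:upper}}

Let $\bth_a(t)$ be the champion of $a$ when the action of round $t>Nm$ is played. A selection follows every change of champion, so $f(\bth_{a(t)}(t))\ge f(\bth_\star(t))$. Hence
\[
\sum_{t=1}^T\Delta_{a(t)}\le Nm
+\underbrace{\sum_{t>Nm}\big(f(\bmu_\star)-f(\bth_\star(t))\big)}_{\text{(A)}}
+\underbrace{\sum_{t>Nm}\big(f(\bth_{a(t)}(t))-f(\bmu_{a(t)})\big)}_{\text{(B)}}.
\]
Term (A) measures how far the search falls short of the optimal action's mean. Term (B) measures how much the played action is overvalued.

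\subsubsection{Bounding (A)}

Consider the $s$th round that $\star$ spends at level $n$. The turn of $\star$ to be searched comes once in every $N$ rounds. After the search step of this round, at least $\min\{\lambda+q_n,(N-1)\lfloor s/N\rfloor\}$ entries of its list have thus been examined. For $s\ge s_0:=N+8\lambda$ we have
\[
(N-1)\lfloor s/N\rfloor\ge s/4\ge\lambda+s/8.
\]
Let $\bz_n$ be the point of the segment from $\bx_{\star,n}$ to $\bmu_\star$ at distance $\min\{D_{\star,n},R_n\}$ from $\bx_{\star,n}$. Then $\bz_n\in\cX$ and $\|\bz_n-\bmu_\star\|=(D_{\star,n}-R_n)_+$. By Lemma~\ref{lem:list}, for $s\ge s_0$ the examined entries cover $\bz_n$ at precision
\begin{equation}
\label{eq:precision}
\delta_{n,s}=C_2W_n^2\,n^{-1/2}\min\{q_n,s/8\}^{-1/k}.
\end{equation}
The champion is the best examined entry. By Eq.~\ref{eq:cover}, the round contributes at most $(D_{\star,n}-R_n)_++\delta_{n,s}^\beta$ to (A). If $s<s_0$, it contributes at most $D_{\star,n}$, because $\bx_{\star,n}$ has been examined. Therefore
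\begin{equation}
\label{eq:A}
\text{(A)}\le\sum_ns_0D_{\star,n}+\sum_nT(D_{\star,n}-R_n)_++\sum_n\sum_{s=1}^T\delta_{n,s}^\beta.
\end{equation}

By Fact~\ref{fac:concentration}, the first sum has expectation at most $Cs_0\le C(N+L)\le C\sqrt{NT}$. Integrating Eq.~\ref{eq:tail} over $u$, the second has expectation at most
\[
CT\sum_n\min\Big\{1,\frac{Nn}T\Big\}\frac1{\sqrt n}
=CN\sum_{n\le T/N}\sqrt n+CT\sum_{n>T/N}\frac1{\sqrt n}\le C\sqrt{NT},
\]
since the levels grow geometrically.

For the third sum, note that $\sum_{s\le T}s^{-\beta/k}$ is at most $2T^{1-\beta/k}$ if $\beta/k\le1/2$, and at most $2\sqrt T$ otherwise. Using $Q\le T$ and the definition of $q_n$, we get
\[
\sum_{s=1}^T\min\{q_n,s/8\}^{-\beta/k}\le CTQ^{-\beta/k}(n/m)^{\beta/4}+C\sqrt T.
\]
Since $\E W_n^{2\beta}\le\E W_n^4\le C$, the third sum has expectation at most
\[
CTQ^{-\beta/k}m^{-\beta/2}\sum_n(m/n)^{\beta/4}+C\sqrt T\sum_nn^{-\beta/2}.
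\]
Both series are bounded by constants, so
\[
\E\,\text{(A)}\le C\sqrt{NT}+CT\big(m^{-1/2}Q^{-1/k}\big)^\beta.
\]

\subsubsection{Bounding (B)}

Action $a$ is played in at most $n$ rounds while at level $n$. In each of them, Lemma~\ref{lem:list} gives
\begin{equation}
\label{eq:B}
\|\bth_a(t)-\bmu_a\|\le C_2R_n+D_{a,n}.
\end{equation}
As $f$ is $1$-Lipschitz, the expected contribution of the levels $n\le T/N$ is at most
\[
CN\sum_{n\le T/N}\sqrt{n\ln\frac{eT}{Nn}}\le C\sqrt{NT}.
\]
For $n>T/N$ we have $R_n=0$. Put $\eta=\sqrt{N/T}$ and use $D_{a,n}\le\eta+D_{a,n}^4/\eta^3$. The expected contribution of these levels is at most
\[
T\eta+\sum_a\sum_{n>T/N}\frac{n\,\E D_{a,n}^4}{\eta^3}
\le T\eta+\frac{CN}{\eta^3}\sum_{n>T/N}\frac1n\le T\eta+\frac{CN}{\eta}\le C\sqrt{NT}.
\]
Together with the bound on (A), this proves the regret bound.

\subsubsection{Counting the slates}
\label{sec:count}

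An action with $j$ observations has entered at most $1+\log_2j$ levels. By concavity, there are at most $N(1+\log_2(T/N))\le2NL$ entries into levels in total. A list of level $n$ uses at most $\lambda+1+(q_n-1)/(N-1)$ search slates. The number of search slates is thus at most
\[
2NL(\lambda+1)+\frac{N}{N-1}\cdot\frac Q{52}\cdot\frac1{1-2^{-1/4}}\le2NL(\lambda+1)+\frac Q4.
\]
Each selection is triggered by a search or by an entry into a level. The total number of slates is therefore at most $Q/2+C_0NL^2/2$ for a suitable constant $C_0\ge1$. This is at most $Q$ if $Q\ge C_0NL^2$. The only other admissible case is $Q=T$, where the budget holds because each episode has at most one slate. \qed

\subsection{Proof of Prop.~\ref{prop:radius}}
\label{sec:radius}

Suppose that a suboptimal action $a$ is played in round $t>Nm$. Then at least one of the following holds:
\begin{enumerate}
\item[(i)] $\|\bth_a(t)-\bmu_a\|>\rho$;
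\item[(ii)] no examined entry $\by$ of the current list of $\star$ satisfies $\by\ge\bmu_\star-\rho$.
\end{enumerate}
Otherwise we would have $\by\wedge\bmu_\star\in B(\bmu_\star,\rho)$ for an examined $\by$, and so $f(\bth_\star(t))\ge f(\by)\ge f(\by\wedge\bmu_\star)>f(\bth_a(t))$.

By Eq.~\ref{eq:B}, case (i) at level $n$ requires $C_2R_n>\rho/2$ or $D_{a,n}>\rho/2$. The first condition forces $n\le CL/\rho^2$. The expected number of plays in case (i) is thus at most
\[
N\sum_{n\le CL/\rho^2}n+2dN\sum_nne^{-n\rho^2/32}\le\frac{CNL}{\rho^2}.
\]

Now let $\star$ be at level $n$. Case (ii) cannot occur if $D_{\star,n}\le\rho$, because $\bx_{\star,n}$ has been examined. Put $\tau_n=\big(2C_2W_n^2/(\rho\sqrt n)\big)^k$. Suppose that $D_{\star,n}\le R_n+\rho/2$ and $q_n\ge\tau_n$. For $s\ge\max\{s_0,8\tau_n\}$, Eq.~\ref{eq:precision} gives $\delta_{n,s}\le\rho/2$. By Eq.~\ref{eq:cover}, some examined entry then satisfies $\by\ge\bz_n-\rho/2\ge\bmu_\star-\rho$. Hence the number of rounds at level $n$ in case (ii) is at most
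\[
s_0\mathbf 1[D_{\star,n}>\rho]+T\,\mathbf 1[D_{\star,n}>R_n+\rho/2]+8\tau_n+T\tau_n/q_n,
\]
where the last term accounts for the case $q_n<\tau_n$.

We take expectations and sum over $n$. By Markov's inequality applied to $D_{\star,n}^2$, the first term gives at most $Cs_0/\rho^2\le CNL/\rho^2$. By Eq.~\ref{eq:tail}, the second gives at most $2dN\sum_nne^{-n\rho^2/32}\le CN/\rho^2$. Since $\E\tau_n\le C(\rho\sqrt n)^{-k}$ and $Q\le T$, the last two give at most
\[
C\,\frac TQ(\rho\sqrt m)^{-k}\sum_n(m/n)^{k/4}\le C\,\frac TQ(\rho\sqrt m)^{-k}.
\]
Adding the $Nm$ initial rounds completes the proof. \qed

The same sums justify Remark~\ref{rem:ratings}. Given ratings, take $m=1$ and play an action maximizing the MOSS-type index $I_a=f(\bx_{a,n})+R_n$, where $n$ is the level of $a$. Then $f(\bmu_\star)-I_\star\le(D_{\star,n}-R_n)_+$ and $I_a-f(\bmu_a)\le R_n+D_{a,n}$. The second sum of Eq.~\ref{eq:A} and the bound on (B) give regret $C\sqrt{NT}$. If $\rho$ is one third of the smallest positive gap, every suboptimal play after the initial rounds requires one of these two quantities to exceed $\rho$. As above, this happens at most $CNL/\rho^2$ times in expectation.

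\subsection{Proof of Prop.~\ref{prop:lower}}

In $\nu_0$, all actions but one lose by a constant margin, so the agent cannot afford to locate their means precisely. We move one of these means by an amount that the agent cannot detect. We then shrink the preference function, which changes no choice, and raise it near the new mean, where the agent is unlikely to ask. All instances in this proof have noise $\mathcal N(\bm0,\bm I_d)$.

\subsubsection{The easy instance}

Let $F=\argmax_{\bx\in\cX}\bal^\top\bx$ be a Pareto face of dimension $k$, with $\alpha_i>0$ and $\sum_i\alpha_i=1$. Let $\Lambda=1/\min_i\alpha_i$. For $\bv\in F$ and $\epsilon>0$,
\begin{equation}
\label{eq:needle}
Z(\bv):=\{\bx\in\cX:\bx\ge\bv-\epsilon\}\subseteq B(\bv,\Lambda\epsilon).
\end{equation}
Indeed, for $\bx\in Z(\bv)$ the inequality $\bal^\top\bx\le\bal^\top\bv$ gives $\alpha_i(x_i-v_i)\le\sum_{j\ne i}\alpha_j(v_j-x_j)\le\epsilon$.

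Some coordinate, say the first, is not constant on $F$. Let $f_0(\bx)=(x_1+\bal^\top\bx)/2$. This function belongs to every $\cF_\beta$ and is not constant on $F$. Let $\bu_1$ maximize it on $F$. By taking a small neighborhood of a relative interior point of $F$, we find a constant $\gamma\in(0,1]$ and an affine map $\phi:[0,1]^k\to F$ such that, for all $\bp,\bp'$,
\begin{equation}
\label{eq:patch}
f_0(\phi(\bp))\le f_0(\bu_1)-\gamma,\qquad
\gamma\|\bp-\bp'\|\le\|\phi(\bp)-\phi(\bp')\|\le\|\phi(\bp)-\phi(\bp')\|_2\le\|\bp-\bp'\|.
\end{equation}
Let $M=\lceil N^{1/k}\rceil$ and cut $[0,1]^k$ into $M^k$ cubes of side $1/M$. Let $\bp_2,\dots,\bp_N$ be the centers of distinct cubes and put $\bu_a=\phi(\bp_a)$. The instance $\nu_0$ has means $\bu_1,\dots,\bu_N$ and preference function $f_0$. Every action $a\ge2$ has gap at least $\gamma$.

Fix an agent with regret at most $Nm$ on $\nu_0$, and let $T_a$ be its number of plays of $a$. If its regret on $\nu_0$ is at least $\gamma T/8$, the claim already holds. We may thus assume $\E_0T_a\le T/8$, and hence $\Pr_0[T_a>T/2]\le1/4$, for all $a\ge2$. Moreover, $\sum_{a\ge2}\E_0T_a\le Nm/\gamma\le2(N-1)m/\gamma$. At least $(N-1)/2\ge N/4$ actions $a\ge2$ therefore satisfy
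\begin{equation}
\label{eq:rare}
\E_0T_a\le4m/\gamma.
\end{equation}

\subsubsection{Finding a region that is rarely shown}

Set
\[
h=\frac\gamma8\min\{m^{-1/2},N^{-1/k}\},\qquad J=\lceil(32Q)^{1/k}\rceil,\qquad\epsilon=\frac{\gamma h}{3\Lambda J},
\]
and for $a\ge2$ let $V_a$ be the image under $\phi$ of the grid $\bp_a+(h/J)\{1,\dots,J\}^k$. Since $h\le1/(4M)$, each grid lies in its own cube, and all grid points and centers are pairwise at distance at least $h/J$. By Eq.~\ref{eq:patch}, their images are pairwise at distance at least $3\Lambda\epsilon$. They are also at distance at least $\gamma>\Lambda\epsilon$ from $\bu_1$, because $f_0$ is $1$-Lipschitz. By Eq.~\ref{eq:needle}, the sets $Z(\bv)$ with $\bv\in\bigcup_aV_a$ are thus pairwise disjoint and contain none of $\bu_1,\dots,\bu_N$.

Let $H(\bv)$ be the event that the agent ever shows an option from $Z(\bv)$. It shows at most $NQ$ options, so $\sum_{\bv}\Pr_0[H(\bv)]\le NQ$. There are at least $(N/4)J^k\ge8NQ$ pairs $(a,\bv)$ with $a$ satisfying Eq.~\ref{eq:rare} and $\bv\in V_a$. We can therefore fix such a pair with $\Pr_0[H(\bv)]\le1/8$. The event
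\[
E=\overline{H(\bv)}\cap\{T_a\le T/2\}
\]
then satisfies $\Pr_0[E]\ge5/8$.

\subsubsection{Changing the mean and the preference function}

Let $\nu_1$ be obtained from $\nu_0$ by moving the mean of $a$ from $\bu_a$ to $\bv$. We have $\|\bv-\bu_a\|_2\le h$. By Fact~\ref{fac:kl} and Eq.~\ref{eq:rare},
\[
\big|{\Pr}_1[E]-{\Pr}_0[E]\big|\le\frac h2\sqrt{\frac{4m}\gamma}\le\frac{\sqrt\gamma}8\le\frac18,
\]
so $\Pr_1[E]\ge1/2$.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Let $\nu_2$ be obtained from $\nu_1$ by replacing $f_0$ with
\[
f(\bx)=\kappa\epsilon^\beta\Big[f_0(\bx)+2\prod_{i=1}^d\psi\Big(\frac{x_i-v_i}\epsilon\Big)\Big].
\]
This function is nondecreasing, with values in $[0,3\kappa]$. As $\epsilon\le1$, it satisfies $\|\nabla f\|_1\le C\kappa\epsilon^{\beta-1}\le C\kappa$ and
\[
\|\nabla f(\bx)-\nabla f(\by)\|_1\le C\kappa\epsilon^{\beta-1}\min\Big\{1,\frac{\|\bx-\by\|}\epsilon\Big\}\le C\kappa\|\bx-\by\|^{\beta-1}.
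\]
Thus $f\in\cF_\beta$ for a small enough constant $\kappa>0$.

On $\cX\setminus Z(\bv)$ we have $f=\kappa\epsilon^\beta f_0$, so both functions give the same answer to every slate that avoids $Z(\bv)$. Run the agent on $\nu_1$ and $\nu_2$ with the same noise and internal randomness. The two runs coincide up to and including the first display of an option from $Z(\bv)$. Hence $\Pr_2[E]=\Pr_1[E]\ge1/2$.

In $\nu_2$, action $a$ has value $f(\bv)\ge2\kappa\epsilon^\beta$. Every other mean lies outside $Z(\bv)$ and has value at most $\kappa\epsilon^\beta$. On $E$, the other actions are played at least $T/2$ times. The regret on $\nu_2$ is therefore at least $\kappa\epsilon^\beta T/4$. Finally, $J\le64Q^{1/k}$ gives $\epsilon\ge c\min\{m^{-1/2},N^{-1/k}\}Q^{-1/k}$. \qed

\begin{remark}
The proof is unchanged if the user reveals the full ranking of all options shown so far. The lower bound comes from the absence of a numerical scale, and not from seeing only the winner of each slate.
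\end{remark}

\subsection{Proof of Theorem~\ref{thm:minimax}}

Let $m_*>0$ solve $Nm_*=T(m_*^{-1/2}Q^{-1/k})^\beta$, that is,
\[
Nm_*=N^{\frac\beta{2+\beta}}\big(TQ^{-\beta/k}\big)^{\frac2{2+\beta}}.
\]
Prop.~\ref{prop:upper} with $m=\lceil m_*\rceil$ gives the upper bound, since $N\le\sqrt{NT}$.

For the lower bound, we first show that every agent has worst-case regret at least $c\sqrt{NT}$. Fix $\bu$ and $\bu+\bb$ in $F$ with $\|\bb\|_2\le1$ and $f_0(\bu+\bb)>f_0(\bu)$. A scalar observation $Y\sim\mathcal N(\vartheta,1)$ with $\vartheta\in[0,1]$ can be turned into a sample of $\mathcal N(\bu+\vartheta\bb,\bm I_d)$ by adding independent $\mathcal N(\bm0,\bm I_d-\bb\bb^\top)$ noise to $\bu+Y\bb$. Answering slates according to $f_0$, we turn any agent into a policy for scalar Gaussian bandits. The two regrets differ by the constant factor $f_0(\bu+\bb)-f_0(\bu)$, so Fact~\ref{fac:scalar} gives the claim.

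It remains to show that the worst-case regret is at least $cNm_*$. Suppose first that $m_*\ge N^{2/k}$. Either the regret on $\nu_0$ exceeds $Nm_*$, or Prop.~\ref{prop:lower} with $m=m_*$ gives worst-case regret at least $cT(m_*^{-1/2}Q^{-1/k})^\beta=cNm_*$.

Suppose now that $m_*<N^{2/k}$. An admissible budget satisfies $Q\ge N$, so $Q^{-1/k}\le m_*^{-1/2}$ and $Nm_*\le Tm_*^{-\beta}$. Hence $m_*\le(T/N)^{1/(1+\beta)}\le\sqrt{T/N}$. This means that $Nm_*\le\sqrt{NT}$, and the first lower bound suffices. \qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

With $N$ fixed and $Q=T$, the first two terms of $\Phi$ are the minimax rate of Theorem~\ref{thm:minimax}, so they bound every agent from below. The instance $\nu_0$ does not depend on $T$. A $g$-consistent sequence therefore has regret at most $NKg(T)$ on $\nu_0$, for some $K>0$ and all large $T$. For large $T$ we also have $Kg(T)\ge N^{2/k}$. Prop.~\ref{prop:lower} with $m=Kg(T)$ then gives worst-case regret at least $cT^{1-\beta/k}(Kg(T))^{-\beta/2}$. This proves the lower bound.

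For the upper bound, take $m=\lceil\min\{g(T),m_*\}\rceil$. Every instance with $f\in\cF_\beta$ has a preference radius, so Prop.~\ref{prop:radius} gives regret $O(g(T)+\ln T)=O(g(T))$ on it. Since $m\le m_*+1$ and $m^{-\beta/2}\le g(T)^{-\beta/2}+m_*^{-\beta/2}$, Prop.~\ref{prop:upper} gives worst-case regret at most
\[
C\big[\sqrt{NT}+Nm_*+T^{1-\beta/k}g(T)^{-\beta/2}\big]=O(\Phi(T)).
\]
Finally, for $g(T)=\ln T$ we have $\Phi(T)=O(\sqrt T)$ exactly when $1-\beta/k\le1/2$. \qed

\section{Conclusion}
\label{sec:conclusion}

We have determined the cost of replacing the preference function of a multi-objective bandit by a user who only chooses. The objective space enters the exponents through a single integer, its Pareto dimension. For Lipschitz preferences and one question per episode, the proposal of~\cite{Durand2017} costs nothing in rate up to dimension two. In dimensions three and four it forces a choice between logarithmic and minimax regret, and from dimension five on it increases the minimax regret by a power of the horizon. For objectives that share a budget (Ex.~\ref{ex:budget}), these two changes occur at four and six objectives.

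Our constants depend on the polytope, and we have not tracked their growth with $d$. The upper bounds assume a known horizon and a user who answers without error. Curved objective spaces and imprecise users are natural next cases.

\newpage
\appendix
{\LARGE\textbf{Appendix}}

\section{Technical Tools}
\label{app:tools}

\begin{fact}[Pareto faces~\cite{Isermann1974}]
\label{fac:faces}
A point of a polytope is Pareto-optimal if and only if it maximizes $\bal^\top\bx$ over the polytope for some $\bal$ with strictly positive coordinates.
\end{fact}

\begin{fact}[Hoffman's bound~\cite{Hoffman1952}]
\label{fac:hoffman}
For every matrix $\bm A$ there is a constant $H$ such that, for every $\bx$ and every $\bb$ for which the system $\bm A\by\le\bb$ is feasible, some solution $\by$ satisfies $\|\by-\bx\|\le H\|(\bm A\bx-\bb)_+\|$.
\end{fact}

\begin{fact}[Concentration]
\label{fac:concentration}
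For all $u\ge0$, we have $\Pr[D_{a,n}>u]\le2de^{-nu^2/8}$. Consequently, for every $p\ge1$, $\E(\sqrt nD_{a,n})^p$ is bounded by a constant depending only on $p$ and $d$.
\end{fact}

\begin{proof}
Let $\hat\bmu$ be the average of the first $n$ observations. Since $\bmu_a\in\cX$, we have $\|\bx_{a,n}-\hat\bmu\|\le\|\bmu_a-\hat\bmu\|$, so $D_{a,n}\le2\|\hat\bmu-\bmu_a\|$. Apply the sub-Gaussian tail bound to each coordinate and take a union bound. The moments follow by integration.
\end{proof}

\begin{fact}[Change of measure]
\label{fac:kl}
Let $\nu_0$ and $\nu_1$ be instances with noise $\mathcal N(\bm0,\bm I_d)$ that differ only in the mean of action $a$, which is $\bu$ in $\nu_0$ and $\bv$ in $\nu_1$. For every agent and every event $E$ determined by the run,
\[
\big|{\Pr}_0[E]-{\Pr}_1[E]\big|\le\tfrac12\|\bu-\bv\|_2\sqrt{\E_0T_a}.
\]
\end{fact}

\begin{proof}
The user is the same in both instances and can be regarded as part of the agent. By the chain rule~\cite[Lemma~15.1]{Lattimore2020}, the Kullback--Leibler divergence between the laws of the two runs is $\E_0[T_a]\,\|\bu-\bv\|_2^2/2$. Pinsker's inequality concludes.
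\end{proof}

\begin{fact}[Scalar bandits~{\cite[Theorem~15.2]{Lattimore2020}}]
\label{fac:scalar}
Let $N\ge2$ and $T\ge N-1$. For every policy there is an $N$-armed bandit with unit-variance Gaussian rewards and means in $[0,1]$ on which its regret is at least $\sqrt{(N-1)T}/27$.
\end{fact}

\section{Proof of Lemma~\ref{lem:list}}
\label{app:list}

\begin{proof}
We first build a cover at one scale and then merge the scales.

\medskip\noindent\emph{One scale.} We claim that for all $\bx\in\cX$, $r>0$ and integers $h\ge1$, there is a set $S(\bx,r,h)\subseteq\cX\cap B(\bx,Cr)$ of at most $Ch^k$ points that covers every $\bz\in\cX\cap B(\bx,r)$ at precision $r/h$.

Let $\bu=\bx+r$. For a Pareto face $F$ and a set $I\subseteq\{1,\dots,d\}$, consider the polytope
\[
F_I=\{\bp\in F:\ \bp\ge\bx-r,\ \ p_i\ge u_i\text{ for }i\in I,\ \ p_i\le u_i\text{ for }i\notin I\}.
\]
The map $\bp\mapsto\bp\wedge\bu$ is affine on $F_I$. Its image $G_{F,I}$ is therefore a polytope of dimension at most $k$, contained in $B(\bx,r)\cap[0,1]^d$. There are at most $C$ pairs $(F,I)$. Each $F_I$ is defined by at most $C$ inequalities and so has at most $C$ vertices. Hence $G_{F,I}$ has at most $C$ vertices and is defined by at most $C$ inequalities.

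Tile $\mathbb R^d$ with closed cubes of side $r/h$. The set $G_{F,I}$ has diameter at most $2r$ and lies in an affine space of dimension $k$. It is thus contained in a union of $Ch^k$ balls of radius $r/h$, each of which meets at most $4^d$ cubes. The intersection of $G_{F,I}$ with a cube is a polytope with at most $C$ vertices. Let $V$ be the set of all these vertices, over all $F$, $I$ and cubes. Then $|V|\le Ch^k$.

Every $\bw\in V$ has the form $\bp\wedge\bu$ with $\bp\in\cX$. The linear system $\{\by\in\cX,\ \by\ge\bw\}$ is therefore feasible, and $\bx$ violates its inequalities by at most $r$. Its matrix depends only on $\cX$. By Fact~\ref{fac:hoffman}, it has a solution $\by(\bw)\in B(\bx,Cr)$. We take $S(\bx,r,h)=\{\by(\bw):\bw\in V\}$.

Let $\bz\in\cX\cap B(\bx,r)$. A maximizer $\bp$ of $\sum_ip_i$ over $\{\bp\in\cX:\bp\ge\bz\}$ is Pareto-optimal and satisfies $\bp\ge\bx-r$. By Fact~\ref{fac:faces} it belongs to some $F_I$. The point $\bp\wedge\bu$ is at least $\bz$, and it lies in the intersection of $G_{F,I}$ with some cube. It is a convex combination of the vertices of this intersection. These vertices belong to $V$ and are pairwise within distance $r/h$. This proves the claim.

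\medskip\noindent\emph{Merging the scales.} If $R=0$, the constant sequence $\bx,\bx,\dots$ works. Otherwise let $J$ be the least nonnegative integer with $2^Jr\ge R$. For $0\le j\le J$ and $i\ge0$, put
\[
r_j=\min\{2^jr,R\},\qquad S_{j,i}=S(\bx,r_j,2^i).
\]
All these sets lie in $\cX\cap B(\bx,CR)$. The sequence begins with $\bx$, followed by the points of $S_{0,0},\dots,S_{J,0}$. This takes at most $1+C(J+1)$ terms, which is at most $\lambda$ if $C_1$ is large enough. It continues with the points of the sets $S_{j,i}$, $i\ge1$, in order of increasing $i+j$. As $k\ge1$, for every integer $\ell$ the sets with $i+j\le\ell$ contain at most
\[
\sum_{0\le j\le\ell}\ \sum_{0\le i\le\ell-j}C2^{ik}\le C_32^{\ell k}
\]
points in total, for a constant $C_3$.

Given $s\ge1$, let $\ell$ be the largest integer, possibly negative, with $C_32^{\ell k}\le s$. Then $2^{-\ell}\le2(C_3/s)^{1/k}$. Given $\bz\in\cX\cap B(\bx,R)$, let $j$ be the least index with $r_j\ge\|\bz-\bx\|$. Then $2^j\le2(1+\|\bz-\bx\|/r)$. With $i=\max\{\ell-j,0\}$, the set $S_{j,i}$ appears among the first $\lambda+s$ terms. It covers $\bz$ at precision
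\[
r_j2^{-i}\le4^jr\,2^{-\ell}\le8C_3^{1/k}\,r\Big(1+\frac{\|\bz-\bx\|}r\Big)^2s^{-1/k}.
\]
Taking $C_2$ large enough completes the proof.
\end{proof}

\end{document}
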